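\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathbb F}
\newcommand{\rb}{\mathsf b}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathbf I}
\newcommand{\Key}{\mathsf{Key}}
\newcommand{\Free}{\mathsf{Free}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\val}{\mathsf{val}}

\begin{document}

\title{Broadcast Rates of Tree-Like Graphs: Universality for Digraphs of Bounded Bandwidth and Undecidability for Simple Tree Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-rank of a graph is the length of its best scalar linear index code. Over a fixed finite field it can be computed in polynomial time for the graphs with simple tree structures studied by Dau and Chee, and for all graphs of bounded treewidth.

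We show that the broadcast rate $\beta$ and the vector linear rate $\lambda_q$ behave in the opposite way. Every digraph $D$ of order $n$ can be turned in polynomial time into a digraph $G$ of bandwidth at most $115$, together with integers $a$ and $\kappa=n^{O(1)}$, such that $\beta(G)=a+\beta(D)/\kappa$ and $\lambda_q(G)=a+\lambda_q(D)/\kappa$ for all $q$. With a larger constant bandwidth, $G$ can be made undirected. The identity for $\lambda_q$ then persists, while the one for $\beta$ weakens to a lower bound. Combining our construction with a recent theorem of Chen on information inequalities, we prove that comparing $\beta$ or $\lambda_2$ with a given rational number is undecidable for undirected graphs with simple tree structures whose nodes have bounded order.
\end{abstract}

\section{Introduction}

\subsection{Background}

In the Index Coding with Side Information (ICSI) problem \cite{BK}, one broadcast must serve several receivers, each of which already holds some messages meant for the others. A digraph records who holds what. Bar-Yossef \emph{et al.} \cite{BBJK} proved that the best scalar linear code has length equal to the min-rank of Haemers \cite{Haemers}, a parameter that is NP-hard to compute \cite{Peeters}.

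Tree-like structure removes this difficulty. Berliner and Langberg \cite{BL} computed min-ranks of outerplanar graphs by dynamic programming. Dau and Chee \cite{DC} did the same for graphs with simple tree structures, in which tractable pieces are joined along a tree by single edges, through boundedly many vertices of each piece. They asked about pieces joined by several edges, and about digraphs. Perles and Weinstein \cite{PW} recently gave an algorithm with running time $q^{(w+1)^2}\mathrm{poly}(n)$ for the min-rank over $\F_q$ of a graph or digraph with a tree decomposition of width $w$.

The min-rank is only an upper bound on the real cost of communication, since vector codes and nonlinear codes can do better \cite{AHLSW,LS}. The real cost is the \emph{broadcast rate} $\beta$. Its restriction to vector linear codes over $\F_q$ is denoted by $\lambda_q$. Without structural assumptions, such quantities are known to be very hard. Li \cite{Li} proved that solvability of network coding is undecidable. K\"uhne and Yashfe \cite{KY} and Yashfe \cite{Yashfe} proved the same for almost multilinear and almost entropic representability of matroids. Chen \cite{Chen} proved it for information inequalities in a fixed number of variables (see also \cite{Images} on linear images of entropy cones). He also showed that the question ``$\beta(D)<K$?'' is undecidable for unrestricted digraphs. It is natural to ask whether the structure that makes min-rank easy also helps with $\beta$ and $\lambda_q$.

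\subsection{Our Contribution}

We answer this question in the negative, in three ways.

First, digraphs of bounded bandwidth already contain the whole ICSI problem (Theorem~\ref{thm:dir}). From any digraph $D$ of order $n$ we build a digraph $G$ of order $O(n^2)$ and bandwidth at most $115$ with
\[
\beta(G)=a+\beta(D)/\kappa,\qquad \lambda_q(G)=a+\lambda_q(D)/\kappa\quad\text{for all }q .
\]
Such a digraph is a path of pieces of constant size, so its treewidth and degrees are bounded. The identities are exact and $\kappa$ is polynomial in $n$. Hence an algorithm that approximates $\beta$ to any requested additive error on these digraphs would do so on all digraphs, with polynomial overhead. Undecidability of a threshold question does not give such a transfer. Indeed, the reduction in \cite{Chen} has no uniform gap.

Second, at a larger constant bandwidth, $G$ can be taken undirected (Theorem~\ref{thm:undir}). The identity for $\lambda_q$ still holds. For nonlinear codes we prove only that $\kappa(\beta(G)-a)$ lies between $\beta(D)$ and $\inf_q\lambda_q(D)$.

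Third, comparing $\beta$ or $\lambda_2$ with a rational number is undecidable within the family of Dau and Chee itself (Theorem~\ref{thm:undec}). The hard instances consist of one fixed undirected graph with a fixed number of outerplanar tails. Only the lengths of the tails vary. This theorem uses Chen's result on information inequalities, whereas the first two do not.

The reason dynamic programming fails is that a long message can be cut into many small pieces. We force a constant number of vertices to carry all $n$ messages of $D$, together with a cyclic shift through which any one of them can be retrieved. The receivers of $D$ are then checked one after another along a path. A code might gain by violating these checks slightly. To prevent this, we attach a tail that multiplies every such gain by exactly $2^{-k}$ and leaves the price of the violation unchanged.

Several ingredients have precedents. We use the duality between index codes and storage codes or guessing games \cite{Riis,AHLSW,Mazumdar,SD,AK}. The tail builds on the entropy argument for the five-cycle \cite{Riis,BKL}. Generating many subspaces from a few by a shift is in the spirit of Gelfand and Ponomarev \cite{GP}. Our treatment of a variable with several decoding rules resembles the reductions to unicast in \cite{DZ,MCJ}. The undirected construction uses the bi-representations of Peeters \cite{Peeters}, and its way of forcing incidences by orthogonality is inspired by Kochen and Specker \cite{KS}.

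\subsection{Organization}

Section~\ref{sec:not} fixes notation. Section~\ref{sec:icsi} defines the two rates and expresses them through polymatroids. The reductions to bounded bandwidth are proved in Section~\ref{sec:band}, and the undecidability result in Section~\ref{sec:simple}. Section~\ref{sec:open} lists open problems.

\section{Notation and Definitions}\label{sec:not}

Let $[n]=\{1,\dots,n\}$. Digraphs are finite and loopless. For a vertex $v$, let $N(v)$ be its set of out-neighbors and let $F(v)=V\setminus(N(v)\cup\{v\})$. A \emph{graph} is a symmetric digraph. The \emph{bandwidth} of a digraph is the least $w$ such that, in some ordering of the vertices, the ends of every arc are at most $w$ positions apart. It is an upper bound on the treewidth of the underlying graph.

A digraph is \emph{$s$-layered} if its vertices are divided into a sequence of layers of size at most $s$, and every arc stays in a layer or joins consecutive layers. Its bandwidth is then at most $2s-1$.

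Following \cite{DC}, a \emph{simple tree structure} of a connected graph is a partition of its vertices into \emph{nodes} such that two nodes are joined by at most one edge and contracting the nodes gives a rooted tree. The family $\mathcal F_{\mathcal P}(c)$ consists of the graphs having such a structure in which each node induces a member of $\mathcal P$ and is joined to its children through at most $c$ of its vertices.

A \emph{polymatroid} on a finite set $V$ is a monotone submodular function $h:2^V\to\mathbb R$ with $h(\varnothing)=0$. We write unions by juxtaposition and put
\[
h(A|C)=h(AC)-h(C),\qquad I(A;B|C)=h(A|C)-h(A|BC).
\]
We freely use the standard inequalities
\[
h(A|C)\le h(A|B)+h(B|C),\qquad I(A';B|C)\le I(A;B|C)+h(A'|AC).
\]

An \emph{entropy function} has the form $S\mapsto H(X_S)$, in bits, for finite-valued random variables $(X_v)_{v\in V}$. A \emph{rank function} over $\F_q$ has the form $S\mapsto\dim\sum_{v\in S}W_v$ for subspaces $W_v$. Let $\K_\beta$ and $\K_q$ be the closed convex cones that they generate. Then $\K_{q^2}\subseteq\K_q\subseteq\K_\beta$. Each such cone $\K$ is closed under the operation
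\begin{equation}\label{eq:minor}
h\ \longmapsto\ \big(J\mapsto h(A_J|C)\big),\qquad A_J=\textstyle\bigcup_{i\in J}A_i,
\end{equation}
for any subsets $A_1,\dots,A_n,C$ of $V$. Indeed, conditioning gives an average of entropy functions, or a rank function in a quotient space.

The \emph{dual} of $h$ with \emph{sizes} $s_v\ge h(v)$ is the polymatroid
\[
r(S)=\sum_{v\in S}s_v-h(S\,|\,V\setminus S).
\]
It satisfies
\begin{equation}\label{eq:dual}
r(v|S)=s_v-h\big(v\,|\,V\setminus(S\cup\{v\})\big)\qquad(v\notin S).
\end{equation}
Let $\K^*$ be the set of duals of members of $\K$. It is closed under \eqref{eq:minor} when $A_1,\dots,A_n,C$ are disjoint. To see this, let $R$ be the rest of $V$. By the chain rule, $J\mapsto r(A_J|C)$ is the dual of $J\mapsto h(A_J|R)$ with sizes $\sum_{v\in A_i}s_v$.

\section{The Index Coding with Side Information Problem}\label{sec:icsi}

\begin{definition}
An \emph{index code} for a digraph $D$, with block length $t$ and length $\ell$, is a map $\mathfrak E:(\F_q^t)^V\to\F_q^\ell$ such that each $x_v$ is determined by $\mathfrak E(x)$ and $x_{N(v)}$. The \emph{broadcast rate} $\beta(D)$ is the infimum of $\ell/t$ over all codes with $q=2$. The \emph{vector linear rate} $\lambda_q(D)$ is the infimum over all $\F_q$-linear codes.
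\end{definition}

Linear codes with $t=1$ give the min-rank. Throughout, $\rb$ denotes either $\beta$ or $\lambda_q$, and $\K$ denotes the corresponding cone $\K_\beta$ or $\K_q$.

A polymatroid $h$ on $V$ is \emph{feasible} for $D$ if $h(v)\le1$ and $h(v|N(v))=0$ for all $v$. The next lemma is a robust form of the known duality with storage codes.

\begin{lemma}\label{lem:storage}
Let $D$ have order $n$.
\begin{enumerate}
\item[(a)] Let $h\in\K$, $\rho>0$ and $c_v=\max\{h(v|N(v)),\,h(v)-\rho\}$. Then
\[
\rho\,(n-\rb(D))\ge h(V)-\sum_v c_v .
\]
\item[(b)] The maximum of $h(V)$ over all feasible $h\in\K$ is $n-\rb(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both sides are continuous and homogeneous in $(h,\rho)$, and entropy functions and rank functions are each closed under sums. So we may assume that $h$ is an entropy function, or that $h$ is a rank function and $\rho$ is an integer.

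Suppose $h$ is the rank function of $(W_v)$. Choose $C_v\subseteq W_v$ of dimension $c_v$ with $W_v\subseteq C_v+\sum_{u\in N(v)}W_u$, and work modulo $\sum_vC_v$. Each $W_v$ is now spanned by a list of $\rho$ vectors, and each of these is a combination of the vectors listed for $N(v)$. These $n\rho$ relations are the rows of a matrix that defines a linear index code with block length $\rho$. The listed vectors span a space of dimension at least $h(V)-\sum c_v$. Hence the matrix has rank at most $n\rho-h(V)+\sum c_v$, as required.

Suppose $h$ is an entropy function, and fix $\eta>0$. For large $s$, the typical sequences of length $s$ \cite[Chapter 2]{EK} form a set $\mathcal T$ with the following properties:
\begin{itemize}
\item $|\mathcal T|\ge2^{s(h(V)-\eta)}$;
\item the component $x_v$ takes at most $2^{s(h(v)+\eta)}$ values on $\mathcal T$;
\item at most $2^{s(c_v+\eta)}$ of these values occur together with any given $x_{N(v)}$.
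\end{itemize}
Let $\Sigma=\F_2^{\lceil s\rho\rceil}$. By a random injection, give each value of $x_v$ a pair consisting of a symbol in $\Sigma$ and one of $\lceil2^{s(c_v+2\eta)}\rceil$ colors. Call $x\in\mathcal T$ good if, for every $v$, no other value that occurs with $x_{N(v)}$ has the color of $x_v$. A given $x$ fails to be good with probability at most $n2^{-s\eta}$, so we can fix injections for which at least half of $\mathcal T$ is good.

Keep the good sequences with the most frequent vector of colors. Their symbols form a set $\mathcal C\subseteq\Sigma^V$ in which component $v$ is determined by the components in $N(v)$, and
\[
\log_2|\mathcal C|\ge s\Big(h(V)-\sum_v c_v-(2n+1)\eta\Big)-n-1 .
\]
A random choice shows that $O(s|\Sigma|^n/|\mathcal C|)$ translates of $\mathcal C$ cover $\Sigma^V$. Broadcasting the index of a translate that contains the messages is an index code. Now let $s\to\infty$ and then $\eta\to0$.

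(b) Part (a) with $\rho=1$ gives the upper bound. Conversely, take a code and a uniformly random element of a largest fiber of $\mathfrak E$, which is the kernel in the linear case. Its entropy function, divided by $t\log_2q$, is a feasible member of $\K$ with $h(V)\ge n-\ell/t$. The feasible members of $\K$ form a compact set, so the bound is attained.
\end{proof}

In particular, $\beta\le\lambda_q$. The dual $r$ of a feasible $h$ is always taken with all sizes equal to $1$. Thus $r(V)=n-h(V)$, and \eqref{eq:dual} gives
\begin{equation}\label{eq:indep}
r(v|S)=1\qquad\text{whenever }S\subseteq F(v).
\end{equation}
The restriction of $r$ to a set $V'$ is the dual of $h(\,\cdot\,|V\setminus V')$, which is feasible for the subdigraph induced by $V'$.

\section{On Broadcast Rates of Graphs of Bounded Bandwidth}\label{sec:band}

This section proves the following two theorems.

\begin{theorem}\label{thm:dir}
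There is a polynomial time algorithm that maps a digraph $D$ of order $n$ to a digraph $G$ of order $O(n^2)$ and bandwidth at most $115$, and to integers $a$ and $1\le\kappa\le n^{O(1)}$, such that for every prime power $q$,
\[
\beta(G)=a+\frac{\beta(D)}{\kappa},\qquad\lambda_q(G)=a+\frac{\lambda_q(D)}{\kappa}.
\]
\end{theorem}

\begin{theorem}\label{thm:undir}
There are a constant $w_0$ and a polynomial time algorithm that maps a digraph $D$ of order $n$ to an undirected graph $G$ of order $O(n^2)$ and bandwidth at most $w_0$, and to integers $a$ and $1\le\kappa\le n^{O(1)}$, such that for every prime power $q$,
\[
a+\frac{\beta(D)}{\kappa}\le\beta(G)\le\lambda_q(G)=a+\frac{\lambda_q(D)}{\kappa}.
\]
\end{theorem}

For $n=1$ take $G=D$, so assume $n\ge2$. We first analyze the tails. We then encode $D$ by a narrow system of rules, and finally realize such systems by digraphs and by graphs.

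\subsection{Tails}

A \emph{link} from $u$ to $u'$ consists of a five-cycle $(u,v_1,v_2,v_3,v_4)$ and a vertex $v_5$ adjacent to $u$, $v_4$ and $u'$. A \emph{tail of length $k$} has vertices $u_0,\dots,u_k$ and, for each $i<k$, a link from $u_i$ to $u_{i+1}$ with five vertices of its own. It is an outerplanar graph. We attach it at a vertex $\tau$ by identifying $u_0$ with $\tau$. This turns an $s$-layered digraph into an $(s+6)$-layered one.

A \emph{core} is a digraph $H$ with a set $T=\{\tau_1,\dots,\tau_p\}$ of \emph{terminals} and an integer $a_0$. Put $V_0=V(H)\setminus T$. For $h$ feasible for $H$, with dual $r$, define the \emph{excess} and the \emph{deficits} by
\[
\eps(h)=r(V_0)-a_0=|V_0|-h(V_0|T)-a_0,\qquad
\delta_i(h)=1-h(\tau_i)=r\big(\tau_i\,|\,V(H)\setminus\{\tau_i\}\big).
\]

\begin{lemma}\label{lem:tail}
Let $G$ be obtained from a core $H$ by attaching a tail of length $k_i$ at each $\tau_i$. Put
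\[
\val(h)=a_0+3\sum_ik_i+\eps(h)+\sum_i2^{-k_i}\delta_i(h).
\]
\begin{enumerate}
\item[(a)] Some $h\in\K$ that is feasible for $H$ satisfies $\rb(G)\ge\val(h)$.
\item[(b)] If $h\in\K$ is feasible for $H$ and $h(T)=\sum_ih(\tau_i)$, then $\rb(G)\le\val(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $r$ be the dual of an optimal feasible function for $G$, so that $r(V(G))=\rb(G)$. Consider a link with five-cycle $C$. Let $Q$ be a set that is disjoint from the link and has no neighbor in it other than $u$. Put $Q'=Q\cup C\cup\{v_5\}$. By \eqref{eq:indep} and submodularity,
\begin{align*}
r(Q')&\ge r(Qv_1v_3v_5)=r(Q)+3,\qquad r(Q'u')\ge r(QC)+1,\\
2r(QC)&\ge r(Quv_4v_2)+r(Quv_1v_3)=2+r(Quv_4)+r(Quv_1)\\
&\ge2+r(Qu)+r(Qv_1v_4)=4+r(Qu)+r(Q).
\end{align*}
Therefore, for $0\le\theta\le1/2$,
\[
(1-2\theta)\,r(Q')+2\theta\,r(Q'u')\ge3+(1-\theta)\,r(Q)+\theta\,r(Qu).
\]
Let $L$ be the vertex set of a tail of length $k$ at $\tau$. Apply this inequality to its links with $\theta=2^{-k},\dots,2^{-1}$. For every $Q$ disjoint from $L$ we obtain
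\[
r(QL)\ge3k+(1-2^{-k})\,r(Q)+2^{-k}\,r(Q\tau).
\]
Using this for each tail in turn gives $\rb(G)\ge3\sum k_i+\mathbb E\,r(V_0J)$, where $J\subseteq T$ contains each $\tau_i$ independently with probability $2^{-k_i}$. The restriction of $r$ to $V(H)$ is the dual of some feasible $h\in\K$. By submodularity, $r(J|V_0)\ge\sum_{\tau_i\in J}\delta_i(h)$, and (a) follows.

(b) We cover each tail by weighted cliques. Suppose the first vertex $u$ of a link still needs weight $\delta$. Give weight $\delta/2$ to each of $\{u,v_4,v_5\}$, $\{u,v_1\}$, $\{v_2,v_3\}$. Give weight $1-\delta/2$ to each of $\{v_1,v_2\}$, $\{v_3,v_4\}$, $\{v_5,u'\}$. These weights add up to $3$. They cover $u$ with weight $\delta$ and each $v_j$ with weight $1$, and they leave $u'$ in need of $\delta/2$.

In tail $i$, start with $\delta=\delta_i(h)$ and finish with a singleton of weight $2^{-k_i}\delta$. For a clique $C$ of weight $\omega$, add to $h$ the function $S\mapsto\omega\min\{|S\cap C|,|C|-1\}$. This function comes from a parity check code, so it belongs to $\K$. The sum is feasible for $G$, and tail $i$ increases its total value by $(6k_i+\delta)-(3k_i+2^{-k_i}\delta)$. Since $h(V(H))=h(V_0|T)+\sum_i(1-\delta_i(h))$, Lemma~\ref{lem:storage}(b) gives the claim.
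\end{proof}

\begin{example}
If $H$ is a single terminal, then only $h=0$ is feasible. Hence a tail of length $k$ has broadcast rate exactly $3k+2^{-k}$.
\end{example}

\subsection{Rule Systems}

\begin{definition}
A \emph{rule system} has a finite set of variables and a list of $m$ rules $x\leftarrow S$. The \emph{head} $x$ is a variable, and the \emph{body} $S$ is a possibly empty set of other variables. Two variables $X,Y$ are \emph{sources}, and some other variables $B_1,\dots,B_p$ are \emph{outputs}. Every variable that is not a source occurs in a rule.
\begin{enumerate}
\item An \emph{$\eps$-solution} is a polymatroid $g$ on the variables with $g(x)\le1$ for every $x$, $g(XY)\ge2-\eps$, and $g(x|S)\le\eps$ for every rule.
\item A \emph{model} with block length $t$ assigns to each variable a map $f_x:\F_q^t\times\F_q^t\to\F_q^{d_x}$, where $0\le d_x\le t$. The maps $f_X,f_Y$ are the two projections, and for every rule $f_x$ is determined by $(f_s)_{s\in S}$. The \emph{cost} of an output $B$ is $d_B/t$. The model is \emph{linear} if all its maps are linear.
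\item A variable is \emph{alive} at $j\in[m]$ if it is a source, or if it occurs both among rules $1,\dots,j$ and among rules $j,\dots,m$. The system is \emph{$w$-narrow} if at most $w$ variables are alive at each $j$.
\end{enumerate}
\end{definition}

The \emph{layered form} of a $w$-narrow system has, in layer $j$, a copy $x^j$ of each variable alive at $j$. Rule $j$ is imposed on the copies in layer $j$. Whenever $x^j$ and $x^{j+1}$ both exist, we also impose the \emph{copy rules} $x^j\leftarrow x^{j+1}$ and $x^{j+1}\leftarrow x^j$. Each original variable is identified with its first copy.

A model of the system gives a model of its layered form. Conversely, by following the copy rules, an $\eps$-solution of the layered form restricts to a $wm\eps$-solution of the system.

\subsection{Narrow Rule Systems for an Arbitrary Digraph}

We need two systems. The first describes a code by its broadcast, and the second describes a linear code by its kernel.

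\begin{lemma}\label{lem:systems}
From a digraph $D$ on $[n]$ one can construct in polynomial time a $16$-narrow system $\mathcal S_1$ and a $19$-narrow system $\mathcal S_2$. Each has $O(n^2)$ rules and one output $B$, and the following hold.
\begin{enumerate}
\item[(a)] A code for $D$ with block length $t$ and length $\ell\le nt$ gives a model of $\mathcal S_1$ of cost $\ell/(nt)$. A linear code gives linear models of both systems, of cost at most $\ell/(nt)$.
\item[(b)] If $g$ is an $\eps$-solution of $\mathcal S_1$ in $\K$, or of $\mathcal S_2$ in $\K^*$, then $g(B)\ge\rb(D)/n-n^c\eps$. Here $c$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} Both systems have global variables $X,Y,E_0,E_1,M_0,M_1,B$ and begin with the rules
\begin{equation}\label{eq:global}
X\leftarrow YE_e,\quad Y\leftarrow XE_e\quad(e=0,1),\qquad X\leftarrow M_0M_1,\quad Y\leftarrow M_0M_1 .
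\end{equation}
Then comes one \emph{round} for each $v\in[n]$. A round has its own variables $P_i,Q_i,A_i,C_i$ for $i\in[n]$. For $i=1,\dots,n$ in turn, it lists the rules
\begin{gather*}
P_i\leftarrow X,\qquad Q_i\leftarrow Y,\qquad Q_i\leftarrow P_iE_0,\qquad P_{i+1}\leftarrow Q_iE_1,\\
P_i\leftarrow M_0\ \text{ if }i=1,\qquad P_i\leftarrow M_1\ \text{ otherwise},\\
A_i\leftarrow A_{i-1}P_i\ \text{ if }i\in N(v),\qquad A_i\leftarrow A_{i-1}\ \text{ otherwise},\\
C_i\leftarrow C_{i-1}P_i\ \text{ if }i\in F(v),\qquad C_i\leftarrow C_{i-1}\ \text{ otherwise}.
\end{gather*}
Here $P_{n+1}=P_1$, and $A_0,C_0$ stand for the empty set. The round continues with
\begin{equation}\label{eq:full}
X\leftarrow A_nC_nP_v .
\end{equation}
In $\mathcal S_1$ it ends with $P_v\leftarrow A_nB$.

The system $\mathcal S_2$ has one more global variable $K$ and one more initial rule $X\leftarrow KB$. Each of its rounds has two more variables $L_0,L_1$ and ends with
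\begin{equation}\label{eq:kernel}
P_v\leftarrow L_0,\quad C_n\leftarrow L_1,\quad K\leftarrow L_1,\quad X\leftarrow L_0L_1,\quad Y\leftarrow L_0L_1 .
\end{equation}
At step $i$ of round $v$, the non-global variables that are alive are among
\[
P_1,\ P_v,\ P_i,\ P_{i+1},\ Q_i,\ A_{i-1},\ A_i,\ C_{i-1},\ C_i .
\]
At the end of the round they are among $P_v,A_n,C_n,L_0,L_1$. This gives the stated narrowness.

\medskip\noindent\textbf{Proof of (a).} Use block length $nt$, and write $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$. With indices modulo $n$, set
\[
E_e=(x_{i+e}+y_i)_{i\in[n]},\quad M_0=(x_1,y_2,\dots,y_n),\quad M_1=(y_1,x_2,\dots,x_n).
\]
In round $v$ set $P_i=x_i$, $Q_i=y_i$, $A_i=x_{N(v)\cap[i]}$ and $C_i=x_{F(v)\cap[i]}$. For $\mathcal S_1$ take $B=\mathfrak E(X)$.

For $\mathcal S_2$, identify each $z\in\F_q^{nt}$ with the linear form $z\cdot X$. Let $K$ list a basis of $\ker\mathfrak E$, and let $B$ list a basis of a complement in $\F_q^{nt}$. Then $d_B\le\ell$. Since receiver $v$ can decode, no $z\in\ker\mathfrak E$ has $z_{N(v)}=0$ and $z_v\ne0$. Thus the span of $P_v$ meets the span of $K$ and $C_n$ only in $0$. Both spans have dimension at most $nt$. Hence they extend to complementary subspaces of dimension $nt$ in the space of all linear forms in $(X,Y)$. Let $L_0,L_1$ list bases of these subspaces.

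\medskip\noindent\textbf{Proof of (b).} We write $\lesssim$ and $\approx$ for relations that hold up to an additive error $n^{O(1)}\eps$. We say that $S$ \emph{determines} $S'$ if $g(S'|S)\approx0$. The argument has a fixed number of stages, and each stage adds up polynomially many earlier estimates, so the errors keep this form.

By \eqref{eq:global}, each of the pairs $(X,E_e)$, $(Y,E_e)$ and $(M_0,M_1)$ determines $XY$. Single variables have value at most $1$, so
\[
g(X)\approx1,\qquad I(X;E_e)\approx I(Y;E_e)\approx I(M_0;M_1)\approx0 .
\]
Let $Z_i$ be the set of the variables $P_i$ from \emph{all} rounds, and let $Z'_i$ be the set of all the variables $Q_i$. Let $Z_J,Z'_J$ be their unions over $i\in J$. As $X$ determines $Z_J$ and $Y$ determines $Z'_J$, we have $g(Z_J|E_e)\approx g(Z_J)$ and $g(Z'_J|E_e)\approx g(Z'_J)$. Also, $Z_JE_0$ determines $Z'_J$. Hence, for all $J,J'\subseteq[n]$,
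\[
I(Z'_J;Z'_{J'})\approx I(Z'_J;Z'_{J'}|E_0)\lesssim I(Z_J;Z_{J'}|E_0)\approx I(Z_J;Z_{J'}).
\]
The same reasoning with $E_1$ leads from $Z'_J$ to $Z_{J+1}$, where the shift is cyclic. Therefore
\begin{equation}\label{eq:shift}
I(Z_{J+1};Z_{J'+1})\lesssim I(Z_J;Z_{J'}).
\end{equation}

Taking $J=J'=\{i\}$ and going around the cycle shows that $g(Z_i)\approx g(Z_1)$ for all $i$. Next, $I(Z_1;Z_{[n]\setminus\{1\}})\lesssim I(M_0;M_1)\approx0$. By \eqref{eq:shift}, $I(Z_i;Z_{[n]\setminus\{i\}})\approx0$ for all $i$, and so $g(Z_J)\approx|J|\,g(Z_1)$. Finally, $X$ determines $Z_{[n]}$, and $Z_{[n]}$ determines $X$ by \eqref{eq:full}. It follows that
\begin{equation}\label{eq:pieces}
g(Z_J)\approx|J|/n\qquad\text{for all }J\subseteq[n].
\end{equation}

Fix a round $v$. The sets $Z_{N(v)}$, $Z_{F(v)}$, $Z_v$ determine $A_n$, $C_n$, $P_v$, respectively. On the other hand, \eqref{eq:full} and \eqref{eq:pieces} give
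\[
g(A_n)+g(C_n)+g(P_v)\gtrsim1\approx g(Z_{N(v)})+g(Z_{F(v)})+g(Z_v).
\]
So each of the three variables has approximately the same value as the set that determines it. Consequently,
\begin{equation}\label{eq:back}
A_n,\ C_n,\ P_v\ \text{ determine }\ Z_{N(v)},\ Z_{F(v)},\ Z_v,\ \text{ respectively.}
\end{equation}

\noindent\emph{Case 1: $g\in\K$ solves $\mathcal S_1$.} The function $h(J)=g(Z_J|B)$ belongs to $\K$. By \eqref{eq:pieces}, $h(v)\lesssim1/n$ and $h([n])\gtrsim1-g(B)$. By \eqref{eq:back} and the last rule of round $v$, $h(v|N(v))\approx0$. Lemma~\ref{lem:storage}(a) with $\rho=1/n$ gives $1-\rb(D)/n\gtrsim1-g(B)$.

\medskip\noindent\emph{Case 2: $g\in\K^*$ solves $\mathcal S_2$.} The sets $Z_1,\dots,Z_n,\{K\}$ are disjoint. So $r(J)=g(Z_J|K)$ is the dual of some $h\in\K$, with some sizes $s_v$. By \eqref{eq:kernel} and \eqref{eq:back}, in round $v$ the variable $L_0$ determines $Z_v$, the variable $L_1$ determines $KZ_{F(v)}$, and $I(L_0;L_1)\approx0$. Together with \eqref{eq:dual}, this yields
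\[
s_v-h(v|N(v))=r(v|F(v))=g(Z_v|KZ_{F(v)})\approx1/n .
\]
Since also $h(v)\le s_v$, Lemma~\ref{lem:storage}(a) applies with $\rho=1/n$ and $c_v\lesssim s_v-1/n$. It gives
\[
1-\rb(D)/n\gtrsim h([n])-\sum_vs_v+1=1-r([n]).
\]
Lastly, $r([n])\lesssim g(X|K)\lesssim g(B)$ by the rule $X\leftarrow KB$.
\end{proof}

\subsection{From Rule Systems to Digraphs}

\begin{lemma}\label{lem:dir}
From a $w$-narrow system with $m$ rules and one output $B$, one can construct in polynomial time a $(3w+4)$-layered core with $m$ layers and one terminal such that the following hold.
\begin{enumerate}
\item[(a)] Every feasible $h\in\K$ has excess $\eps\ge0$ and gives a $wm\eps$-solution $g\in\K$ with $g(B)\le\delta_1(h)+\eps$.
\item[(b)] Every model gives a feasible $h\in\K_\beta$ with excess $0$ and with deficit equal to the cost. For a linear model over $\F_q$, we have $h\in\K_q$.
\end{enumerate}
\end{lemma}

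\begin{proof}
Pass to the layered form. We say that $v$ \emph{knows} the vertices in $N(v)$. Layer $j$ contains vertices $\xi_j$ and $\eta_j$, which for $j>1$ know $\xi_{j-1}$ and $\eta_{j-1}$, respectively.

For each variable $x$ of layer $j$, create a clique $\Cl(x)$. It consists of a main vertex, also called $x$, and one \emph{key} for each rule with head $x$. The clique $\Cl(B)$ has one further key, the terminal $\tau$. The arcs outside the cliques are as follows:
\begin{itemize}
\item the main vertex $x$ knows $\xi_j$ and $\eta_j$;
\item the key of a rule $x\leftarrow S$ knows $\Cl(s)$ for every $s\in S$;
\item $\xi_1$ knows $\Cl(X)$, and $\eta_1$ knows $\Cl(Y)$.
\end{itemize}
A layer has at most $2+w+(2w+1)+1$ vertices. Let $\Key$ be the set of all keys, let $\Free=\Key\cup\{\xi_1,\eta_1\}$, and put $a_0=|V(H)|-|\Free|$.

(a) For a feasible $h$ we have $h(V(H)|\Free)=0$. Hence
\[
\eps=|\Free\setminus\{\tau\}|-h(\Free\setminus\{\tau\}\,|\,\tau)\ge0 .
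\]
It follows that $I(\tau;\Free\setminus\{\tau\})\le\eps$, and that $h(R\,|\,\Free\setminus R)\ge|R|-\eps$ for all $R\subseteq\Free\setminus\{\tau\}$. Define $g=h(\,\cdot\,|\Key)$ on the main vertices. Then $g(XY)\ge h(\xi_1\eta_1|\Key)\ge2-\eps$.

Let $k$ be the key of a rule $x\leftarrow S$, and put $R=\Key\setminus\{k\}$. The main vertices in $S$ are determined by $\Free\setminus\{k\}$, so $h(k|SR)\ge1-\eps$. Feasibility at $k$ gives $h(xk|SR)=h(x|SR)\le1$. Subtracting, we get $g(x|S)\le\eps$. The same computation for the key $\tau$ gives
\[
g(B)\le1-h(\tau\,|\,\Key\setminus\{\tau\})\le1-h(\tau)+\eps .
\]
Thus $g$ is an $\eps$-solution of the layered form, and we restrict it to the original variables.

(b) Pad each $f_x$ with zeros to length $t$. Let all $\xi_j$ equal one uniform vector $\xi$, and let all $\eta_j$ equal one uniform vector $\eta$. Let $\tau$ be uniform among the vectors that vanish in the first $d_B$ positions, and let the other keys be uniform in $\F_q^t$. All these choices are independent. Define the main vertex $x$ so that the values on $\Cl(x)$ add up to $f_x(\xi,\eta)$.

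The key of a rule $x\leftarrow S$ can compute all $f_s$ with $s\in S$, hence $f_x$, and hence its own value. The terminal can compute $f_B-\tau$, which determines $\tau$. The other vertices are clearly determined by what they know. The entropy function divided by $t\log_2q$ is therefore feasible, with excess $0$ and deficit $d_B/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
Apply Lemma~\ref{lem:dir} to $\mathcal S_1$. Attach a tail of length $k$, where $k$ is least with $2^k\ge16mn^c+1$. The resulting digraph $G$ is $58$-layered, so its bandwidth is at most $115$. Put $a=a_0+3k$ and $\kappa=n2^k$.

By Lemmas~\ref{lem:dir}(a) and~\ref{lem:systems}(b), every $h\in\K$ that is feasible for the core satisfies $\delta_1(h)\ge\rb(D)/n-2^k\eps(h)$. Hence $\val(h)\ge a+\rb(D)/\kappa$, and Lemma~\ref{lem:tail}(a) gives $\rb(G)\ge a+\rb(D)/\kappa$. Conversely, by Lemmas~\ref{lem:systems}(a), \ref{lem:dir}(b) and~\ref{lem:tail}(b), a code for $D$ of the relevant kind with $\ell\le nt$ gives $\rb(G)\le a+\ell/(t\kappa)$. Take the infimum over codes.
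\end{proof}

\subsection{From Rule Systems to Undirected Graphs}

The previous construction relies on one-way arcs. For graphs we work with the dual polymatroid instead, and enforce the rules through independent sets.

\begin{lemma}\label{lem:undir}
For all $w$ and $p$ there is a constant $C$ with the following property. From a $w$-narrow system with $m$ rules and $p$ outputs, one can construct in polynomial time an undirected $C$-layered core with $m$ layers and $p$ terminals such that the following hold.
\begin{enumerate}
\item[(a)] Every feasible $h\in\K$ has excess $\eps\ge0$ and gives a $Cm\eps$-solution $g\in\K^*$ with $g(B_i)\le\delta_i(h)+C\eps$ for all $i$.
\item[(b)] Every linear model over $\F_q$ gives a feasible $h\in\K_q$ with excess $0$, with $h(T)=\sum_ih(\tau_i)$, and with $\delta_i(h)$ equal to the cost of $B_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Construction.} The graph has a set $\Lambda$ of vertices called \emph{coordinates}, each of which is \emph{main} or \emph{auxiliary}. Every vertex has a \emph{support}, which is a subset of $\Lambda$. The support of a coordinate is that coordinate alone. Two distinct vertices are adjacent exactly when their supports meet and they have not been \emph{declared orthogonal}. Thus $\Lambda$ is an independent set. We put $a_0=|\Lambda|$.

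\medskip\noindent\emph{Step 1: elements.} Pass to the layered form. The main coordinates are all the copies $X^j,Y^j$ and new vertices $o_1,\dots,o_p$. Create the following vertices, which we call elements:
\begin{itemize}
\item every other copy $x^j$, with support $\{X^j,Y^j\}$;
\item for $j<m$, \emph{glue} vertices $\gamma_X^j$ and $\gamma_Y^j$, with supports $\{X^j,X^{j+1}\}$ and $\{Y^j,Y^{j+1}\}$;
\item for each output $B_i$, whose first copy lies in layer $j$, a glue vertex $\gamma_i$ with support $\{o_i,X^j,Y^j\}$ and a vertex $B_i'$ with support $\{o_i\}$.
\end{itemize}
Add to the support of each element a new \emph{private} auxiliary coordinate. The terminal $\tau_i$ has support $\{o_i\}$ and is declared orthogonal to $B_i'$.

\medskip\noindent\emph{Step 2: enlarged rules.} Add $\gamma_X^j,\gamma_Y^j$ to the body of each copy rule between layers $j$ and $j+1$. For each output, with $j$ as above, add the rules
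\[
B_i\leftarrow B_i'\gamma_i,\qquad o_i\leftarrow X^jY^j\gamma_i .
\]
Then add to the body of every rule the private coordinates of all elements occurring in that rule. Add also one new auxiliary coordinate, so that no body is empty.

\medskip\noindent\emph{Step 3: gadgets.} Consider an enlarged rule $x\leftarrow s_1\cdots s_d$. Create new auxiliary coordinates $Z=\{z_1,\dots,z_d\}$. Let $\Omega$ be the union of $Z$ and the supports of $x,s_1,\dots,s_d$. Create vertices $y,y',y_1,\dots,y_d,y_1',\dots,y_d'$ with support $\Omega$. Declare $y$ orthogonal to $y'$, the $y_i$ pairwise orthogonal, and the $y_i'$ pairwise orthogonal. Now consider the $2d+3$ pairs $(u,J)$ given by
\begin{equation}\label{eq:pairs}
\begin{gathered}
(y_i,\,Z\cup\{s_i\}),\qquad(y_i',\,Z\cup\{s_i\})\qquad(i\in[d]),\\
(y,\{y_1,\dots,y_d\}),\qquad(y',\{y_1',\dots,y_d'\}),\qquad(x,\{y,y'\}).
\end{gathered}
\end{equation}
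In each pair, $J$ is an independent set with $|J|\le|\Omega|$. For each pair create $|\Omega|-|J|$ \emph{filler} vertices with support $\Omega$. Declare them orthogonal to one another, to $u$, and to all of $J$.

Each vertex is created for a layer $j$, or for the passage from layer $j$ to layer $j+1$. In both cases place it in layer $j$. Its support then lies in layers $j$ and $j+1$. So edges join equal or consecutive layers, and the size of a layer is bounded in terms of $w$ and $p$.

\medskip\noindent\textbf{Proof of (a).} Implied constants below depend only on $w$ and $p$. Let $r$ be the dual of $h$. By \eqref{eq:indep}, $r(\Lambda)=|\Lambda|$, so $\eps=r(V_0|\Lambda)\ge0$.

Take a pair $(u,J)$ from \eqref{eq:pairs}. Its fillers together with $\Lambda\setminus\Omega$ form an independent set of size $|\Lambda|-|J|$ that has no neighbor in $J\cup\{u\}$. By \eqref{eq:indep},
\[
r(Ju)+|\Lambda|-|J|\le r(V_0)=|\Lambda|+\eps .
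\]
Since $r(J)=|J|$, we get $r(u|J)\le\eps$. Adding this over the pairs of one gadget gives
\begin{equation}\label{eq:rule}
r(x\,|\,s_1\cdots s_dZ)\le(2d+3)\eps .
\end{equation}

Let $\Gamma$ consist of all auxiliary coordinates and all glue vertices. There are two fewer glue vertices than main coordinates, so $|\Gamma|=|\Lambda|-2$. Define $g=r(\,\cdot\,|\Gamma)$ on the variables. Then $g\in\K^*$ and $g(x)\le1$ for all $x$. By \eqref{eq:rule}, $g$ satisfies every rule of the layered form with error $O(\eps)$, and hence every original rule with error $O(m\eps)$. All main coordinates can be derived from $X^1Y^1\Gamma$ by $O(m)$ enlarged rules. Therefore $r(X^1Y^1\Gamma)\ge|\Lambda|-O(m\eps)$, which gives $g(XY)\ge2-O(m\eps)$.

It remains to bound the outputs. Fix one and drop its index. Let $e$ be the private coordinate of $B'$. By \eqref{eq:rule}, $g(B)\le r(B'|e)+O(\eps)$. Put $Q=(\Lambda\setminus\{o\})\cup(T\setminus\{\tau\})$. The terminal $\tau$ has no neighbor in $Q\cup\{B'\}$, so $r(V(H))\ge1+r(QB')$. Also
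\[
r(V(H)\setminus\{\tau\})\le r(Qo)+r(V_0|\Lambda)\le r(Q)+1+\eps .
\]
Hence $\delta(h)\ge r(B'|Q)-\eps$.

Next, $B'$ has no neighbor in $\Lambda\setminus\{o,e\}$, so $r(B'oe)\le2+\eps$. Since $r(o|Q)=1$ and $e\in Q$,
\[
r(B'|Q)=r(B'o|Q)-r(o|B'Q)\ge1-r(o|B'e)\ge r(B'|e)-\eps .
\]
Together, these estimates give $g(B)\le\delta(h)+O(\eps)$.

\medskip\noindent\textbf{Proof of (b).} Extend scalars to $\F=\F_{q^2}$, which is allowed because $\K_{q^2}\subseteq\K_q$. Fix $\mu\in\F\setminus\{0,1\}$, and let $t$ be the block length of the model. We assign to every vertex $v$ a matrix $U_v$ of size $|\Lambda|t\times t_v$ and a matrix $W_v$ of size $t_v\times|\Lambda|t$. Here $t_{\tau_i}=t-d_{B_i}$, and $t_v=t$ for all other vertices. Both matrices will vanish outside the blocks indexed by the support of $v$. We require that
\begin{equation}\label{eq:birep}
W_vU_v\text{ is invertible},\qquad W_uU_v=0\text{ and }W_vU_u=0\text{ if $u,v$ are declared orthogonal.}
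\end{equation}

\noindent\emph{Coordinates, elements and terminals.} For a coordinate $v$, let $U_v$ be the inclusion of its block, and put $W_v=U_v^{\top}$ and $\bar U_v=U_v$. For elements we first define main parts $\bar U$. The matrix $\bar U_{x^j}$ is the transpose of the matrix of $f_x$, placed in the blocks $X^j,Y^j$ and padded with zero columns. Further,
\[
\bar U_{\gamma_X^j}=U_{X^j}-U_{X^{j+1}},\quad
\bar U_{\gamma_Y^j}=U_{Y^j}-U_{Y^{j+1}},\quad
\bar U_{\gamma_i}=U_{o_i}-\bar U_{B_i},\quad
\bar U_{B_i'}=U_{o_i}\Pi_i,
\]
where $\Pi_i$ projects onto the first $d_{B_i}$ positions. For an element $x$ with private coordinate $e$, put
\[
U_x=\bar U_x+U_e,\qquad W_x=\bar U_x^{\top}+(\Id-\bar U_x^{\top}\bar U_x)W_e .
\]
Then $W_xU_x=\Id$. Let $U_{\tau_i}$ consist of the last $t-d_{B_i}$ columns of $U_{o_i}$, and let $W_{\tau_i}=U_{\tau_i}^\top$. This satisfies \eqref{eq:birep} for the pair $\tau_i,B_i'$.

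In every enlarged rule, the columns of the main part of the head lie in the span of the main parts of the body. For the original rules this holds because the model is linear. For the other rules it follows from the definition of the glue vertices. For instance, $\bar U_{B_i}=\bar U_{B_i'}-\bar U_{\gamma_i}\Pi_i$. The body also contains all the private coordinates involved. Hence there are $t\times t$ matrices $\alpha_i,\alpha_i'$ with
\begin{equation}\label{eq:comb}
U_x=\sum_{i=1}^dU_{s_i}\alpha_i,\qquad W_x=\sum_{i=1}^d\alpha_i'W_{s_i}.
\end{equation}

\noindent\emph{The vertices $y$ and $y'$.} Write $z=z_1$ and set
\begin{align*}
U_y&=U_x+U_z,& W_y&=\mu W_x+(1-\mu)W_z,\\
U_{y'}&=(1-\mu)U_x-\mu U_z,& W_{y'}&=W_x-W_z .
\end{align*}
Then $W_yU_y=W_{y'}U_{y'}=\Id$ and $W_yU_{y'}=W_{y'}U_y=0$. Moreover, $U_x=\mu U_y+U_{y'}$ and $W_x=W_y+(1-\mu)W_{y'}$.

\medskip\noindent\emph{The vertices $y_i$ and $y_i'$.} By \eqref{eq:comb},
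\[
U_y=\sum_i\hat U_i+\phi U_z,\qquad W_y=\sum_i\hat W_i+\psi W_z,
\]
where $\hat U_i$ is a right multiple of $U_{s_i}$, $\hat W_i$ is a left multiple of $W_{s_i}$, and $\phi,\psi$ are nonzero scalars. Since $|\F|>2$, there are nonzero $\nu_1,\dots,\nu_d\in\F$ with sum $1$. Define
\[
\Delta_{ij}=\begin{cases}\nu_i\Id-\hat W_i\hat U_i,&i=j,\\-\hat W_i\hat U_j,&i\ne j,\end{cases}
\qquad R_i=\sum_j\Delta_{ij},\qquad R'_j=\sum_i\Delta_{ij}.
\]
From $W_yU_y=\Id$ we get $\sum_iR_i=\sum_jR'_j=\phi\psi\Id$. Hence the array $\Delta'_{ij}=\Delta_{ij}-(\phi\psi)^{-1}R_iR'_j$ has zero row sums and zero column sums. Put $\Theta_j=U_{z_j}$ for $j\ge2$ and $\Theta_1=-\sum_{j\ge2}U_{z_j}$. Set
\[
U_{y_j}=\hat U_j+\psi^{-1}U_zR'_j+\Theta_j,\qquad
W_{y_i}=\hat W_i+\phi^{-1}R_iW_z+\sum_{j\ge2}\Delta'_{ij}W_{z_j}.
\]
Then $\sum_jU_{y_j}=U_y$ and $\sum_iW_{y_i}=W_y$. Furthermore,
\[
W_{y_i}U_{y_j}=\hat W_i\hat U_j+(\phi\psi)^{-1}R_iR'_j+\Delta'_{ij}=\hat W_i\hat U_j+\Delta_{ij},
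\]
which equals $\nu_i\Id$ for $i=j$ and $0$ otherwise. The matrices of the $y_i'$ are obtained from those of $y'$ in the same way.

\medskip\noindent\emph{Fillers.} For each pair $(u,J)$ in \eqref{eq:pairs}, let $U_J$ and $W_J$ collect the matrices of the members of $J$. We have arranged that $W_JU_J$ is invertible, that the columns of $U_u$ lie in the column space of $U_J$, and that the rows of $W_u$ lie in the row space of $W_J$. Thus $(\F^t)^\Omega=\operatorname{im}U_J\oplus\ker W_J$. Distribute a basis of $\ker W_J$ among the fillers, $t$ columns each. As their rows take the dual basis, extended by zero on $\operatorname{im}U_J$. This establishes \eqref{eq:birep}.

\medskip
Finally, consider the space of all tuples $(\zeta_v)$, with $\zeta_v\in\F^{t_v}$, such that $\sum_vU_v\zeta_v=0$. Multiplying this equation by $W_v$ shows that $\zeta_v$ is determined by the components at the neighbors of $v$. The components outside $\Lambda$ can be chosen freely, and they determine the rest. Let $h(S)$ be the dimension of the projection of this space onto $S$, divided by $t$. Then $h$ has all the properties in (b).
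\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undir}]
Apply Lemma~\ref{lem:undir} to $\mathcal S_2$. Attach a tail of length $k$, where $k$ is least with $2^k\ge C(mn^c+1)$. The resulting graph $G$ is $(C+6)$-layered. Put $a=a_0+3k$ and $\kappa=n2^k$.

By Lemmas~\ref{lem:undir}(a) and~\ref{lem:systems}(b), every $h\in\K$ that is feasible for the core satisfies $\delta_1(h)\ge\rb(D)/n-2^k\eps(h)$. Lemma~\ref{lem:tail}(a) gives $\rb(G)\ge a+\rb(D)/\kappa$, both for $\rb=\beta$ and for $\rb=\lambda_q$. Lemmas~\ref{lem:systems}(a), \ref{lem:undir}(b) and~\ref{lem:tail}(b) give $\lambda_q(G)\le a+\lambda_q(D)/\kappa$.
\end{proof}

\section{Broadcast Rates of Graphs with Simple Tree Structures}\label{sec:simple}

In Section~\ref{sec:band}, consecutive pieces are joined by several edges. We now show that single edges suffice for undecidability.

\begin{theorem}\label{thm:undec}
There are constants $s$ and $p$ with the following property. Let $\mathcal P$ be the family of graphs of order at most $s$. Given $n\ge1$, one can compute an undirected graph $G_n\in\mathcal F_{\mathcal P}(p)$ and a rational number $\rho_n$ such that neither
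\[
\{n:\ \beta(G_n)<\rho_n\}\qquad\text{nor}\qquad\{n:\ \lambda_2(G_n)<\rho_n\}
\]
is decidable. Every $G_n$ is obtained by attaching $p$ tails to one fixed graph.
\end{theorem}

By \cite{DC}, the min-ranks of these graphs over a fixed finite field can be found in polynomial time. The proof uses two results from the literature.

\begin{lemma}[Chen {\cite[Theorem 2]{Chen}}]\label{lem:chen}
There are an integer $d$ and three linear forms $\Phi_0,\Phi_1,\Phi_2$ with integer coefficients, in the values $h(S)$ for $S\subseteq[d]$, with the following properties. It is undecidable, given $n\ge1$, whether
\begin{equation}\label{eq:chen}
\Phi_0(h)+4^n\Phi_1(h)+4^{2n}\Phi_2(h)\ge0
\end{equation}
holds for all entropy functions $h$. When it does not, it fails for a rank function over $\F_2$.
\end{lemma}

In the notation of \cite{Chen}, the three forms are $B$, $-3Z$ and $A$.

\begin{lemma}[Mat\'u\v s and Csirmaz \cite{MC}]\label{lem:tight}
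If $h\in\K_\beta$ is defined on $V$, then the function $h^\flat(S)=h(S)-\sum_{i\in S}h(i\,|\,V\setminus\{i\})$ also belongs to $\K_\beta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
\textbf{Dualizing the inequality.} Let $V=\{0,1,\dots,d\}$. For a polymatroid $g$ on $V$, put
\[
g^\circ(S)=\sum_{i\in S}g(i)-g(S\,|\,V\setminus S).
\]
If $g$ is the dual of $h$ with sizes $s_i$, then $g(i)=s_i-h(i\,|\,V\setminus\{i\})$ and $g(S\,|\,V\setminus S)=\sum_{i\in S}s_i-h(S)$. Hence $g^\circ=h^\flat$.

Let $\Psi_n(g)$ be the left side of \eqref{eq:chen}, evaluated at the restriction of $g^\circ$ to $[d]$. Repeating terms as necessary, we can write
\[
\Psi_n(g)=\sum_{j=1}^p\sigma_j\,4^{ne_j}\,g(S_j),
\]
where $\sigma_j\in\{1,-1\}$, $e_j\in\{0,1,2\}$ and $\varnothing\ne S_j\subseteq V$. None of these data depends on $n$.

If \eqref{eq:chen} is valid, then $\Psi_n\ge0$ on $\K_\beta^*$ by Lemma~\ref{lem:tight}. Otherwise it fails for binary subspaces $W_1,\dots,W_d$. Add $W_0=\sum_{i\ge1}W_i$. The resulting rank function $h$ on $V$ satisfies $h^\flat=h$. Let $g_0(S)$ be the dimension of the projection onto $S$ of the kernel of the summation map $\bigoplus_{i\in V}W_i\to W_0$. Then $g_0$ is a binary rank function, and counting dimensions shows that it is the dual of $h$ with sizes $\dim W_i$. So $g_0^\circ=h$ and $\Psi_n(g_0)<0$.

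\medskip\noindent\textbf{The graphs.} Consider the fixed rule system with sources $X,Y$, variables $A_i$ for $i\in V$, and outputs $B_1,\dots,B_p$. Write $A_S=\{A_i:i\in S\}$. The rules are $A_i\leftarrow X$ for all $i$, together with
\[
A_i\leftarrow B_j\ \ (i\in S_j)\quad\text{if }\sigma_j=1,\qquad\qquad X\leftarrow B_jA_{S_j}\quad\text{if }\sigma_j=-1 .
\]
Let $H$ be the core given by Lemma~\ref{lem:undir}. Put $\chi_j=0$ if $\sigma_j=1$, and $\chi_j=1$ otherwise. By Lemma~\ref{lem:undir}(a) and the rules above, there is a constant $C'$ with the following property. For every feasible $h\in\K_\beta$, there is $g\in\K^*_\beta$ on $V$, namely the restriction of the solution to the $A_i$, such that
\begin{equation}\label{eq:def}
\delta_j(h)\ge\chi_j+\sigma_jg(S_j)-C'\eps(h)\qquad\text{for all }j .
\end{equation}

Fix $k\ge1$ with $2^k\ge pC'$. Let $G_n'$ be $H$ with a tail of length $k_j=k+4n-2ne_j$ attached at each $\tau_j$. Then $2^{-k_j}=2^{-k-4n}4^{ne_j}\le2^{-k}$. Put
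\[
\rho_n'=a_0+3\sum_jk_j+\sum_j2^{-k_j}\chi_j .
\]

\noindent\textbf{Their rates.} Suppose \eqref{eq:chen} is valid. By Lemma~\ref{lem:tail}(a) and \eqref{eq:def}, for suitable $h$ and $g$,
\[
\beta(G_n')\ge\rho_n'+(1-pC'2^{-k})\,\eps(h)+2^{-k-4n}\Psi_n(g)\ge\rho_n' .
\]
Hence also $\lambda_2(G'_n)\ge\rho'_n$.

Suppose it is not valid. Represent $g_0$ by spaces $A_i$ of linear forms in $X\in\F_2^t$. Let $B_j$ list a basis of the span of $A_{S_j}$ if $\sigma_j=1$, and a basis of a complement of that span otherwise. This is a linear model in which $B_j$ has cost $\chi_j+\sigma_jg_0(S_j)/t$. By Lemmas~\ref{lem:undir}(b) and~\ref{lem:tail}(b),
\[
\beta(G_n')\le\lambda_2(G_n')\le\rho_n'+2^{-k-4n}\Psi_n(g_0)/t<\rho_n' .
\]

\noindent\textbf{The tree structure.} To make the graph connected, add a vertex $z$ adjacent to all of $H$ and a vertex $z'$ adjacent only to $z$. Call the result $G_n$. Then $\rb(G_n)\le\rb(G_n')+1$, since the sender can transmit the sum of the two new messages. The reverse inequality follows from \eqref{eq:indep}, because $z'$ has no neighbor in $G_n'$. With $\rho_n=\rho_n'+1$, both sets in the theorem consist exactly of those $n$ for which \eqref{eq:chen} is not valid. By Lemma~\ref{lem:chen}, they are undecidable.

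The edge $\{v_5,u'\}$ of every link is a bridge. Take as nodes the components that remain when these edges are deleted. One node has $s=|V(H)|+2+5p$ vertices, and we make it the root. It is joined to its children through $p$ vertices. Every other node has at most six vertices and at most one child. Hence $G_n\in\mathcal F_{\mathcal P}(p)$.
\end{proof}

\section{Open Problems}\label{sec:open}

\noindent\textbf{Open Problem I:} Is there a reduction to undirected graphs of bounded bandwidth that preserves $\beta$ exactly? Our proof of Lemma~\ref{lem:undir}(b) transposes a linear code, and we know of no substitute for this step when the code is nonlinear.

\medskip\noindent\textbf{Open Problem II:} We have not tried to optimize the constants. What is the least treewidth for which Theorem~\ref{thm:dir} holds, and what is the least treewidth at which comparing $\beta$ with a rational number is undecidable?

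\medskip\noindent\textbf{Open Problem III:} Theorem~\ref{thm:undec} concerns exact comparison. Can $\beta$ be approximated to any requested additive error on graphs with simple tree structures and nodes of bounded order? By Theorem~\ref{thm:dir}, the same question for digraphs of bandwidth at most $115$ is equivalent to the question for all digraphs.

\begin{thebibliography}{99}
\bibitem{AHLSW} N. Alon, A. Hassidim, E. Lubetzky, U. Stav, A. Weinstein, Broadcasting with side information, Proc. FOCS, 2008.
\bibitem{AK} F. Arbabjolfaei, Y.-H. Kim, Three stories on a two-sided coin: index coding, locally recoverable distributed storage, and guessing games on graphs, arXiv:1511.01050.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, T. Kol, Index coding with side information, Proc. FOCS, 2006.
\bibitem{BL} Y. Berliner, M. Langberg, Index coding with outerplanar side information, Proc. ISIT, 2011.
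\bibitem{BK} Y. Birk, T. Kol, Informed-source coding-on-demand (ISCOD) over broadcast channels, Proc. INFOCOM, 1998.
\bibitem{BKL} A. Blasiak, R. Kleinberg, E. Lubetzky, Index coding via linear programming, arXiv:1004.1379.
\bibitem{Chen} R. Chen, Undecidability of bag query containment and unconditional linear information inequalities, preprint, arXiv:2612.24918.
\bibitem{DC} S. H. Dau, Y. M. Chee, Polynomial time algorithm for min-ranks of graphs with simple tree structures, arXiv:1304.6832.
\bibitem{DZ} R. Dougherty, K. Zeger, Nonreversibility and equivalent constructions of multiple-unicast networks, IEEE Trans. Inform. Theory 52 (2006).
\bibitem{EK} A. El Gamal, Y.-H. Kim, \emph{Network Information Theory}, Cambridge University Press, 2011.
\bibitem{GP} I. M. Gelfand, V. A. Ponomarev, Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space, Colloq. Math. Soc. J\'anos Bolyai 5 (1972).
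\bibitem{Haemers} W. Haemers, An upper bound for the Shannon capacity of a graph, Colloq. Math. Soc. J\'anos Bolyai 25 (1978).
\bibitem{KS} S. Kochen, E. P. Specker, The problem of hidden variables in quantum mechanics, J. Math. Mech. 17 (1967).
\bibitem{KY} L. K\"uhne, G. Yashfe, On entropic and almost multilinear representability of matroids, arXiv:2206.03465.
\bibitem{Li} C. T. Li, Undecidability of network coding, conditional information inequalities, and conditional independence implication, IEEE Trans. Inform. Theory 69 (2023).
\bibitem{LS} E. Lubetzky, U. Stav, Non-linear index coding outperforming the linear optimum, arXiv:0806.1919.
\bibitem{MCJ} H. Maleki, V. R. Cadambe, S. A. Jafar, Index coding: an interference alignment perspective, IEEE Trans. Inform. Theory 60 (2014).
\bibitem{MC} F. Mat\'u\v s, L. Csirmaz, Entropy region and convolution, IEEE Trans. Inform. Theory 62 (2016).
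\bibitem{Mazumdar} A. Mazumdar, On a duality between recoverable distributed storage and index coding, Proc. ISIT, 2014.
\bibitem{Peeters} R. Peeters, Orthogonal representations over finite fields and the chromatic number of graphs, Combinatorica 16 (1996).
\bibitem{PW} S. A. Perles, O. Weinstein, Efficient algorithms for minrank and index coding for low-treewidth graphs, preprint, arXiv:2612.09939.
\bibitem{Riis} S. Riis, Information flows, graphs and their guessing numbers, Electron. J. Combin. 14 (2007).
\bibitem{SD} K. Shanmugam, A. G. Dimakis, Bounding multiple unicasts through index coding and locally repairable codes, Proc. ISIT, 2014.
\bibitem{Yashfe} G. Yashfe, On the recognition problem for limits of entropy functions, arXiv:2509.06302.
\bibitem{Images} \emph{Universal linear images of entropy and rank cones}, preprint, arXiv:2612.24922.
\end{thebibliography}

\end{document}
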